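# Bandit Multiclass PAC Learning: Prime-Field Multiplexers and the Computational Price of Confidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a polynomial-time learner obtain high confidence cheaply from right-or-wrong feedback? Zhang, Yang and Wang showed that their binary affine multiplexer pays its label width $R$ times $L=\ln(1/\delta)$ only up to a rank scale. Past that scale, confidence has additive cost. We show that over large prime fields the additive regime persists statistically but is lost computationally. The multiplexer over $\mathbb F_q^n$ has sample complexity $\Theta((qn+R\min\{L,n\ln q\}+L)/\varepsilon)$. Under the learning with errors assumption, polynomial-time learners need $\Theta((qn+RL)/\varepsilon)$ rounds for every polynomially bounded $L$. For $L\gg n$ their optimum is $(1+o(1))RL/\varepsilon$, which blind guessing attains. The lower bound covers randomized, adaptive and improper learners that know the distribution. Its proof turns ordinary indistinguishability into a multiplicative bound on an exponentially small probability. We also obtain confidence gaps linear in the number of labels from any one-way function, and from $\mathrm{NP}\not\subseteq\mathrm{P/poly}$.

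## 1 Introduction

A bandit multiclass learner guesses a label for each training instance and is told only whether the guess was right. Zhang, Yang and Wang (2026), henceforth ZYW, study the number $\mathrm m_{\mathcal H}(\varepsilon,\delta)$ of rounds needed to reach error $\varepsilon$ with probability $1-\delta$. Put $L=\ln(1/\delta)$. For $\varepsilon\le1/16$ and $\delta\le1/4$, they prove that every class satisfies

$$
\frac1{96}\Big(R-1+\frac{A+\mathbf 1\{A>0\}L}{\varepsilon}\Big)\le \mathrm m_{\mathcal H}(\varepsilon,\delta)\le O\Big(\frac{B\log^2(2R)+RL}{\varepsilon}\Big). \tag{1}
$$

Here $R$ is the largest number of labels realized at one instance, $B$ is the bandit DS dimension, and $A$ is its anchored variant.

The term $RL/\varepsilon$ is the cost of guessing at random until something is right. On their affine multiplexer, a union of $n$ groups of linear functions on $\mathbb F_2^n$, ZYW show that this term is necessary while $L\le n$. For larger $L$ they remove it by *rank exhaustion*, a polynomial-time procedure that refutes groups using negative responses. It needs $O((n^2+L)/\varepsilon)$ rounds.

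We ask how far this improvement extends. Suppose that a class is easy to learn from labeled examples. Can an efficient learner always replace $RL$ by $O(L)$ plus a polynomial in the class parameters? Under standard assumptions it cannot. For the same multiplexer over a larger field, even the leading constant of $RL/\varepsilon$ cannot be lowered.

### 1.1 Main Findings and How They Are Reached

*First determine the statistical profile.* Take $G$ groups of linear functions on $\mathbb F_q^n$, so that $R=Gq$. With no computational assumption, Theorem 3 gives

$$
\mathrm m(\varepsilon,\delta)=\Theta\Big(\frac{qn+R\min\{L,\,n\ln q\}+L}{\varepsilon}\Big). \tag{2}
$$

The case $q=2$, $G=n$ is the profile of ZYW.

*Next restrict the running time.* Under learning with errors (LWE), Theorem 5 shows that the optimal budget of polynomial-time learners is

$$
\Theta\Big(\frac{qn+RL}{\varepsilon}\Big),\qquad\text{and}\qquad(1+o(1))\frac{RL}{\varepsilon}\quad\text{when }L/n\to\infty. \tag{3}
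$$

Efficient learning is therefore sample-optimal down to $\delta=q^{-n}$. Below that point a gap opens and grows to $\Theta(R)$. For example, take one group, $q\approx n$ and $L=n^3$. Then (2) has order $n^3/\varepsilon$, whereas (3) has order $n^4/\varepsilon$.

The difficulty is one of scale. The failure probability that we must bound from below is far smaller than $q^{-n}$, the chance of guessing the secret key. A simulation with negligible additive error says nothing about such an event. We instead bound it below by the expectation of a statistic that is efficiently computable and concentrated.

*Finally weaken the assumption.* For other classes, any one-way function keeps the multiplicative cost in force over any prescribed polynomial range of $L$ (Theorem 7). A purely computational direct sum up to the rank scale needs only $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, and for our class it is equivalent to that assumption (Theorem 8).

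### 1.2 Relation to Earlier Work

Hanneke et al. (2026) introduced the bandit DS dimension. The multiplexer, the all-negative record and the confidence direct sum are due to ZYW. Both papers allow unlimited computation. Long (2020) used linear functions over $\mathbb F_q$ and a second-moment estimate to bound online mistakes from below, and our proof of (2) adapts that estimate.

Gaps between statistical and computational sample complexity go back to Decatur et al. (1999) and Servedio (2000). Blanc et al. (2025) base such gaps on NP-hardness. These gaps are already present at constant confidence, where the multiplexer has none. For heavy-tailed covariance estimation, Cherapanamjeri et al. (2020) give low-degree evidence of a barrier to optimal high-confidence rates. For bandit linear classification, Beygelzimer et al. (2019) prove that a consistency problem with negative examples is NP-hard, which does not constrain improper learners. Golowich et al. (2024) separate exploration from prediction cryptographically in reinforcement learning. None of these works gives a lower bound on the confidence term of efficient bandit PAC learning.

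Our statistic is a sequential importance-sampling weight of the kind introduced by Rosenbluth and Rosenbluth (1955) and Knuth (1975). The new step is to use it as a cryptographic distinguisher.

*Reading route.* Section 2 fixes the model. Sections 3 and 4 establish (2) and (3), and Section 5 treats the weaker assumptions. Appendix A indexes the proofs.

## 2 Protocol and Computational Model

A target $h^\star\in\mathcal H$ and a distribution $\mathcal D$ are fixed. In round $t$ the learner sees an independent $x_t\sim\mathcal D$, predicts $\hat y_t$, and receives $\mathbf 1\{\hat y_t=h^\star(x_t)\}$. After $m$ rounds it returns a function $\hat h$, which may lie outside $\mathcal H$. It is $(\varepsilon,\delta)$-PAC if, for every $(\mathcal D,h^\star)$, the error $\Pr_{x\sim\mathcal D}[\hat h(x)\ne h^\star(x)]$ exceeds $\varepsilon$ with probability at most $\delta$. Throughout, $0<\varepsilon\le1/16$ and $0<\delta\le1/4$.

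We need only one fact about $A$, immediate from its definition in ZYW. Suppose that all hypotheses agree at one point and that, on $d$ other points, the class realizes a full product of label sets of sizes $N_1+1,\dots,N_d+1$. Then $A\ge\sum_iN_i$.

*Efficiency.* In computational statements all parameters are sequences indexed by $n$. The quantities $q,G,1/\varepsilon,L$ are polynomially bounded, and $\varepsilon$ is rational of polynomial bit length. A learner is *efficient* if its budget is polynomial and polynomial-size circuits compute its predictions and $\hat h(x)$ from its seed, its history and the instance. The seed consists of independent uniform draws from integer ranges. Running time is thus polynomial in $\ln(1/\delta)$. Time polynomial in $1/\delta$ would permit exhaustive search in the regime of interest. All hardness assumptions are against polynomial-size circuits.

*Multiplexers.* Let $V$ be a finite set, and let $\varphi_\theta:V\to\Sigma$ be functions indexed by finitely many keys $\theta$. Their multiplexer with $G$ groups has domain $\{a\}\cup V$ and hypotheses

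$$
h_{g,\theta}(a)=\bot,\qquad h_{g,\theta}(x)=(g,\varphi_\theta(x))\quad(x\in V,\ g\in[G]).
$$

The distribution $\mathcal D_p$ gives the anchor $a$ mass $1-p$ and is otherwise uniform on $V$. Rounds with $x_t\in V$ are *informative*.

*Silence.* A *strategy* is a prediction rule with a fixed horizon. Its run is *silent* if no informative round is positive. Given the seed and the instances, the *silent record* is the history obtained by answering anchor rounds truthfully and informative rounds negatively. It does not depend on the target. Let $C_g$ count the informative predictions on this record that name group $g$. By induction on the rounds, the run against $h_{g,\theta}$ is silent exactly when all these $C_g$ predictions are wrong. For horizon $M$ under $\mathcal D_p$,

$$
\textstyle\sum_g\mathbb E\,C_g\le pM. \tag{4}
$$

**Lemma 1 (Learning breaks silence).** *Let $0<\gamma\le1$ and $p=(1+\gamma)\varepsilon$. Extend an $(\varepsilon,\delta)$-PAC learner by $\lceil L/(\gamma\varepsilon)\rceil$ rounds in which it predicts with its output. Under $\mathcal D_p$ and any target, the extended run is silent with probability at most $2\delta$.*

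*Proof: Appendix B.*

## 3 When Confidence Becomes Additive

For a prime $q$, let $\mathcal H_{q,n,G}$ be the multiplexer with $V=\mathbb F_q^n\setminus\{0\}$, keys $\theta\in\mathbb F_q^n$, and $\varphi_\theta(x)=\langle\theta,x\rangle$. Its width is $R=Gq$. Write $\Lambda=n\ln q$.

### 3.1 Guess, Halve, or Linearize

All three procedures predict $\bot$ at the anchor.

*Blind guessing.* Guess uniformly among the $R$ labels until an informative positive reveals the group. Then guess uniformly among its $q$ labels. Use Gaussian elimination to output a hypothesis consistent with all positives.

*Halving.* Process the groups in order. In the current group, predict the value taken by the most surviving keys. After a negative, delete those keys. Move to the next group when none remain.

*Linearization.* This is the method for disequations of Friedl et al. (2003); see also Arora and Ge (2011). Process the groups in order, and put $P_{x,b}(\theta)=1-(\langle\theta,x\rangle-b)^{q-1}$. Maintain the span of these polynomials over the failed predictions $(x,b)$ in the current group. At $x$, predict a value $b$ whose polynomial lies outside the span. Move on when the span contains the constant $1$.

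The last two procedures output the plurality vote of the predictors used during training.

**Proposition 2 (Three algorithmic guarantees).** *The following budgets suffice for $(\varepsilon,\delta)$-PAC learning of $\mathcal H_{q,n,G}$.*

1. *For blind guessing and any $0<\kappa<1$: $\big\lceil\big(RL+(R+qn)\ln\frac1{1-\kappa}\big)/(\kappa\varepsilon)\big\rceil$.*
2. *For halving: $\lceil4(2R\Lambda+L)/\varepsilon\rceil$.*
3. *For linearization: $\big\lceil4\big(G\binom{n+q-1}{q-1}+L\big)/\varepsilon\big\rceil$.*

*Blind guessing is efficient. Linearization is efficient for each fixed $q$.*

*Proof: Appendix C.1.*

### 3.2 The Statistical Profile

**Theorem 3 (Statistical confidence profile).** *For $n\ge32$, prime $q$ and $1\le G\le q^{n/4}$, the class $\mathcal H_{q,n,G}$ satisfies (2) with universal constants.*

*Proof: Appendix C.2.*

For fixed $q$, linearization extends rank exhaustion and makes confidence additive in polynomial time. If $\mathrm P=\mathrm{NP}$, the same holds for every polynomially bounded $q$. Approximate counting (Stockmeyer, 1985) then finds a value carrying at least a $1/(2q)$ fraction of the surviving keys, which is enough for halving. A lower bound such as (3) therefore requires both a growing field and a complexity assumption.

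## 4 A Confidence Cost That Efficient Learners Cannot Avoid

### 4.1 Samples That Exclude One Value

Consider any multiplexer with an efficiently computable *tag* $c:\Sigma\to\mathbb Z_q$, where $q\ge2$. For $\mathcal H_{q,n,G}$ the tag is the identity. We compare two sources of pairs $(x,z)$. In both, $x$ is uniform on $V$.

- In the *null source*, the pairs are independent and $z$ is an independent uniform element of $\mathbb Z_q$.
- In the *exclusion source*, a uniform key $\theta$ is drawn once. Given $\theta$, the pairs are independent and $z$ is uniform on $\mathbb Z_q\setminus\{c(\varphi_\theta(x))\}$.

The *advantage* of a test is the absolute difference between its acceptance probabilities on the two sources.

### 4.2 Lower-Bound Module: Weigh a Silent Run

Fix a strategy of horizon $M$, a rational $p\in(0,1]$ and an integer $J$. The following simulator can read either source. It draws a seed for the strategy and a uniform group $g$. It then builds a silent record, with three steps in each round $t$.

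*Propose.* Read $J$ fresh pairs $(x^j,z^j)$. Independently replace each $x^j$ by $a$ with probability $1-p$. Compute the prediction that the strategy would make on each candidate after the current record.

*Weigh.* If $x^j\in V$ and its prediction has the form $(g,\sigma)$, set $\omega_j=q\,\mathbf 1\{z^j=c(\sigma)\}$. Otherwise set $\omega_j=1$. Put $W_t=J^{-1}\sum_j\omega_j$.

*Select.* Choose $x_t$ among the candidates with probability proportional to $\omega_j$, taking $x_t=a$ if all weights vanish. Extend the silent record by $x_t$.

At the end, let $W=\prod_tW_t$, and let $C$ be the count $C_g$ on the selected record.

On the exclusion source, a candidate that names group $g$ has positive weight only when its prediction is certainly wrong. The product $W(1-1/q)^C$ accounts for the cost of steering the run in this way. On the null source, the weighted run has the original law of the silent record, and $W$ is close to $1$. A test can compute both $W$ and $C$.

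**Theorem 4 (Silence bound).** *Let $0<\xi<1/7$ and $J=\lceil2qM^4/\xi^3\rceil$. Consider the test that accepts when $W<1-\xi$, and the test that accepts with probability $C/M$. Suppose that both have advantage at most $\xi/M$. Then, under $\mathcal D_p$ and a uniform target $(g,\theta)$,*

$$
\Pr[\text{the run is silent}]\ge(1-7\xi)\Big(1-\frac1q\Big)^{pM/G}.
$$

*Proof: Appendix D.1.*

For $\mathcal H_{q,n,1}$ and $p=1$, blind guessing is silent with probability exactly $(1-1/q)^M$. The theorem matches this exponentially small number within the factor $1-7\xi$. Halving is never silent once $M\ge q\Lambda$.

### 4.3 The Computational Profile

**Assumption $\mathrm{LWE}_q$.** *There are a distribution $\chi$ on $\mathbb F_q$ and a residue $u$ with $\chi(u)=n^{-\omega(1)}$ such that the following holds. For uniform $\theta\in\mathbb F_q^n$, every polynomial-size test has advantage $n^{-\omega(1)}$ in distinguishing independent samples $(x,\langle\theta,x\rangle+e)$, with $x$ uniform on $\mathbb F_q^n$ and $e\sim\chi$, from uniform pairs.*

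This is implied by standard decisional LWE. Let $q$ be a polynomially bounded prime, and let $\chi$ be the rounded Gaussian of parameter $\alpha q>2\sqrt n$, where $\alpha<1$. Regev (2009) shows that a distinguisher then yields a quantum algorithm for the worst-case lattice problems GapSVP and SIVP with approximation factor $\widetilde O(n/\alpha)$. For $q\ge3\sqrt n\ln n$, one can take $\alpha=1/\ln n$ and $u=\lfloor q/2\rfloor$.

**Theorem 5 (Computational confidence profile).** *Let $q=q(n)\to\infty$ be prime and assume $\mathrm{LWE}_q$.*

1. *For all large $n$, every efficient $(\varepsilon,\delta)$-PAC learner for $\mathcal H_{q,n,G}$ uses $\Omega((qn+RL)/\varepsilon)$ rounds. Blind guessing attains this order.*
2. *If $L\to\infty$, every such learner uses at least $(1-o(1))RL/\varepsilon$ rounds. If $L/n\to\infty$, blind guessing needs at most $(1+o(1))RL/\varepsilon$.*

*The lower bound in part 2 holds for a single distribution known to the learner.*

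*Proof: Appendix D.2.*

### 4.4 What the Gap Excludes

**Corollary 6 (No efficient additive bound).** *Under the hypotheses of Theorem 5, the ratio of efficient to unrestricted sample complexity is*

$$
\Theta\big(\min\{R,\ 1+L/(n\ln q)\}\big).
$$

*Moreover, for every polynomial $P\ge1$ and constant $\beta<1$, there is a polynomially bounded $L$ at which no efficient learner has budget $(P(n)+\beta RL)/\varepsilon$.*

*Proof: Appendix D.2.*

## 5 Confidence Gaps from Weaker Assumptions

### 5.1 One-Way Functions

Theorem 4 asks only that the tag be hidden. The remainder of the label may disclose the key to a learner that receives positives. We therefore pair a pseudorandom tag with one bit of an erasure code of its key.

**Theorem 7 (Gap from any one-way function).** *Assume that one-way functions exist, and fix an integer $d\ge2$. There are classes with at most $2n+1$ labels and at most $2^n$ hypotheses such that, whenever $n^2\le L\le n^d$ and $1/\varepsilon\le n^d$, the unrestricted sample complexity is $O(L/\varepsilon)$ and the optimal budget of efficient learners is $\Theta(nL/\varepsilon)$.*

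*Proof: Appendix E.1.*

Here the class depends on $d$. In Theorem 5, one class serves all polynomial ranges.

### 5.2 Worst-Case Hardness

Following Blanc et al. (2025), we can write formulas into the instance. We let their satisfiability determine the true group. An unrestricted learner computes that group, while an efficient learner must collect evidence against many groups.

**Theorem 8 (A computational direct sum).** *There are classes with at most $2n+1$ labels whose sample complexity is $\Theta((n+L)/\varepsilon)$ and which are efficiently learnable in $O(nL/\varepsilon)$ rounds. At $\varepsilon=1/16$ and $\delta=2^{-n}$, they have an efficient learner with budget $o(n^2)$ if and only if $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

*Proof: Appendix E.2.*

## 6 Conclusion

Rank exhaustion makes confidence additive by drawing conclusions from negative responses. Over a fixed field this can be done in polynomial time. Over a large field, under LWE, no efficient strategy has a better leading confidence coefficient than blind guessing. For polynomial-time learners, the term $RL/\varepsilon$ in (1) is then necessary in the worst case throughout the polynomial range of $L$.

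The case of small fields remains open. Over $\mathbb F_3$, halving pays an additive term of order $Gn$, whereas linearization pays order $Gn^2$. We do not know whether an efficient learner can close this gap.

## References

- A. Amir, R. Beigel and W. Gasarch. Some connections between bounded query classes and non-uniform complexity. *Information and Computation*, 2003.
- S. Arora and R. Ge. New algorithms for learning in presence of errors. *ICALP*, 2011.
- A. Beygelzimer, D. Pál, B. Szörényi, D. Thiruvenkatachari, C.-Y. Wei and C. Zhang. Bandit multiclass linear classification: efficient algorithms for the separable case. *ICML*, 2019.
- G. Blanc, C. Koch, C. Strassle and L.-Y. Tan. Computational-statistical tradeoffs from NP-hardness. arXiv:2507.13222, 2025.
- Y. Cherapanamjeri, S. Hopkins, T. Kathuria, P. Raghavendra and N. Tripuraneni. Algorithms for heavy-tailed statistics: regression, covariance estimation, and beyond. *STOC*, 2020.
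- S. Decatur, O. Goldreich and D. Ron. Computational sample complexity. *SIAM J. Computing*, 1999.
- K. Friedl, G. Ivanyos, F. Magniez, M. Santha and P. Sen. Hidden translation and orbit coset in quantum computing. *STOC*, 2003.
- O. Goldreich, S. Goldwasser and S. Micali. How to construct random functions. *J. ACM*, 1986.
- N. Golowich, A. Moitra and D. Rohatgi. Exploration is harder than prediction: cryptographically separating reinforcement learning from supervised learning. arXiv:2404.03774, 2024.
- S. Hanneke, Q. Meng, S. Moran and A. Shaeiri. PAC learning with bandit feedback: sharp sample complexity in the realizable setting. arXiv:2605.25678, 2026.
- J. Håstad, R. Impagliazzo, L. Levin and M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Computing*, 1999.
- D. Knuth. Estimating the efficiency of backtrack programs. *Mathematics of Computation*, 1975.
- N. Littlestone. From on-line to batch learning. *COLT*, 1989.
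- P. Long. New bounds on the price of bandit feedback for mistake-bounded online multiclass learning. *Theoretical Computer Science*, 2020.
- M. Ogihara. Polynomial-time membership comparable sets. *SIAM J. Computing*, 1995.
- O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *J. ACM*, 2009.
- M. Rosenbluth and A. Rosenbluth. Monte Carlo calculation of the average extension of molecular chains. *J. Chemical Physics*, 1955.
- R. Servedio. Computational sample complexity and attribute-efficient learning. *J. Computer and System Sciences*, 2000.
- L. Stockmeyer. On approximation algorithms for #P. *SIAM J. Computing*, 1985.
- G. Zhang, Z. Yang and X. Wang. Bandit multiclass PAC learning: structural baselines and a confidence direct sum. arXiv:2609.29694, 2026.

## Appendix A. Proof Roadmap

| Result | Inputs | Proof |
|---|---|---|
| Lemma 1 | None | B |
| Proposition 2 | Lemma 9 | C.1 |
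| Theorem 3 | Lower bound in (1), Proposition 2, Lemmas 1 and 10 | C.2 |
| Theorem 4 | Lemma 11 | D.1 |
| Theorem 5, Corollary 6 | Lemma 1, Proposition 2, Theorems 3 and 4 | D.2 |
| Theorem 7 | Pseudorandom functions, Lemmas 1 and 9, Theorem 4 | E.1 |
| Theorem 8 | Lower bound in (1), Proposition 2, Lemmas 1, 9 and 10 | E.2 |

## Appendix B. Two Conversion Tools

**Proof of Lemma 1.** With probability at least $1-\delta$, the output has error at most $\varepsilon$. In that case each added round is informative and positive with probability at least $p-\varepsilon=\gamma\varepsilon$, independently of the others. The chance that none is positive and informative is at most $e^{-L}=\delta$. ∎

**Lemma 9 (Mistakes to risk).** *Suppose that a deterministic bandit rule makes at most $N$ mistakes on every realizable sequence. The plurality vote of its first $m=\lceil4(N+L)/\varepsilon\rceil$ predictors is $(\varepsilon,\delta)$-PAC.*

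*Role in the argument.* This standard conversion, in the style of Littlestone (1989), supplies every additive upper bound.

**Proof.** Let $r_t$ be the error of the predictor in round $t$, and let $I_t$ indicate a mistake. Given the past, $\mathbb E\,2^{-I_t}=1-r_t/2\le e^{-r_t/2}$. Hence $\mathbb E\exp\big(\sum_t(r_t/2-I_t\ln2)\big)\le1$. By Markov's inequality, $\sum_tr_t\le2(N+L)$ with probability at least $1-\delta$. Wherever the plurality is wrong, at least half of the predictors are wrong. Its error is therefore at most $2\sum_tr_t/m\le\varepsilon$. ∎

## Appendix C. Proofs of the Statistical Profile

### C.1 The Three Procedures

**Proof of Proposition 2.**

*Blind guessing.* After round $t$, let $j_t$ be the dimension of the span of the positive informative instances. Let $U_t$ be the part of $V$ outside this span. The sets $U_t$ decrease, and the output can err only on $U_m$. Define

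$$
\Phi(j)=(1-\kappa/G)^{j-n}\quad(1\le j\le n),\qquad\Phi(0)=\Phi(1)/(1-\kappa).
$$

Suppose that $\mathcal D(U_t)>\varepsilon$. If $j_t=0$, the dimension rises with probability at least $\varepsilon/R$, which multiplies $\Phi$ by $1-\kappa$. If $j_t\ge1$, it rises with probability at least $\varepsilon/q$, which multiplies $\Phi$ by $1-\kappa/G$. Thus $Y_t=\Phi(j_t)\mathbf 1\{\mathcal D(U_t)>\varepsilon\}$ satisfies $\mathbb E\,Y_{t+1}\le(1-\kappa\varepsilon/R)\,\mathbb E\,Y_t$.

Since $\Phi\ge1$, the failure probability is at most $\Phi(0)e^{-\kappa\varepsilon m/R}$. Convexity of $s\mapsto-\ln(1-s)$ gives $\ln\Phi(0)\le(1+n/G)\ln\frac1{1-\kappa}$. The budget follows because $R(1+n/G)=R+qn$.

*Halving.* A mistake removes at least a $1/q$ fraction of the current keys, and the target is never removed. Each group accounts for at most $\lceil q\Lambda\rceil\le2q\Lambda$ mistakes. Apply Lemma 9.

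*Linearization.* The univariate polynomial $\sum_b(1-(y-b)^{q-1})$ has degree below $q$ and equals $1$ on $\mathbb F_q$. Hence $\sum_bP_{x,b}=1$ as polynomials in $\theta$. While the span does not contain $1$, it therefore omits some $P_{x,b}$, and the rule is well defined.

In the true group, every polynomial in the span vanishes at the true key, so this group is never abandoned. Each mistake enlarges the span inside the space of polynomials of degree at most $q-1$. That space has dimension $\binom{n+q-1}{q-1}$. Apply Lemma 9. For fixed $q$, all the linear algebra has polynomial size. ∎

### C.2 The Matching Lower Bound

**Lemma 10 (Balanced elimination).** *Let $n\ge32$, $G\le q^{n/4}$ and $0<\ell\le\Lambda/2$. Run a strategy for $\mathcal H_{q,n,G}$ under $\mathcal D_p$ for $M$ rounds, where $pM\le R\ell/12$. Suppose that group $g$ has $\mathbb E\,C_g\le q\ell/12$. For uniform $\theta$, the run against $h_{g,\theta}$ is silent with probability at least $e^{-\ell}/2$.*

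*Role in the argument.* This gives the direct-sum term in Theorem 3 and locates the true group in Theorem 8.

**Proof.** Fix a set of $N$ keys, and let $N_b(x)$ count those with $\langle\theta,x\rangle=b$. For uniform $x\in\mathbb F_q^n$, two distinct keys agree with probability $1/q$. Therefore

$$
\mathbb E\sum_b\Big(N_b(x)-\frac Nq\Big)^2=N+\frac{N(N-1)}q-\frac{N^2}q\le N.
$$

Call $x$ *unbalanced* if some $N_b(x)$ exceeds $3N/(2q)$. By Markov's inequality this has probability at most $4q^2/N$. Conditioning on $x\ne0$ at most doubles the bound.

Follow the silent record and track the keys of group $g$ consistent with it. Their set is determined before the next instance arrives. The probability that an unbalanced informative instance arrives while at least $q^{n/2}$ keys remain is at most

$$
8pMq^{2-n/2}\le\frac{n\ln q}{3}\,q^{3-n/4}\le\frac14.
$$

The middle expression decreases in $n\ge32$ and in $q\ge2$, and it is below $0.24$ at $(n,q)=(32,2)$. Markov's inequality also gives $\Pr[C_g>q\ell/3]\le1/4$.

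With probability at least $1/2$, neither event occurs. A balanced query retains at least a fraction $1-3/(2q)\ge e^{-3/q}$ of the keys. By induction, after $j\le C_g$ queries to $g$, at least $q^ne^{-3j/q}\ge q^ne^{-\ell}\ge q^{n/2}$ keys remain. Every key that remains at the end produces a silent run. ∎

**Proof of Theorem 3.** For the upper bound, use blind guessing with $\kappa=1/2$ when $L\le\Lambda$, and halving otherwise.

The unit vectors within one group give $A\ge n(q-1)$. A single informative point gives $A\ge R-1$. By (1), every PAC learner has

$$
m=\Omega\big((qn+R+L)/\varepsilon\big). \tag{5}
$$

This suffices when $L\le\ln16$. Otherwise put $\ell=\frac12\min\{L,\Lambda\}$, so that $e^{-\ell}/2>2\delta$. Extend the learner by Lemma 1 with $\gamma=1$, giving $p=2\varepsilon$ and $M=m+\lceil L/\varepsilon\rceil$.

If $pM\le R\ell/12$, then (4) supplies a group with $\mathbb E\,C_g\le q\ell/12$, and Lemma 10 contradicts Lemma 1. Hence $M>R\min\{L,\Lambda\}/(48\varepsilon)$. Finally, $M=O(m)$ by (5). ∎

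## Appendix D. Proofs of the Computational Separation

### D.1 The Weighted Silent Record

Write $\mathbb E_0$ and $\mathbb E_1$ for expectations over the simulator on the null and exclusion sources, and likewise $\Pr_0$ and $\Pr_1$.

**Lemma 11 (Weight accounting).** *The simulator satisfies*

$$
\mathbb E_0W=1,\qquad\mathbb E_0[WC]\le pM/G,\qquad\mathbb E_0W^2\le(1+q/J)^M.
$$

*For a real run under $\mathcal D_p$ with a uniform target,*

$$
\Pr[\text{silent}]\ge\mathbb E_1\big[W(1-1/q)^C\big].
$$

*Role in the argument.* These relations have no additive error, so they remain useful at exponentially small probabilities.

**Proof.** Condition on the seed, on $g$ and, for the exclusion source, on $\theta$. Given $x_1,\dots,x_{t-1}$, let $w_t(x)$ be the expected weight of a candidate whose instance is $x$. Each candidate instance has law $\mathcal D_p$. For every function $f$, the selection rule gives

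$$
\mathbb E[W_tf(x_t)\mid\text{past}]=\mathbb E\Big[\frac1J\sum_j\omega_jf(x^j)\,\Big|\,\text{past}\Big]=\mathbb E_{x\sim\mathcal D_p}[w_t(x)f(x)].
$$

When all weights vanish, both $W_tf(x_t)$ and the sum are zero. The function $w_t$ depends on the past only through the selected instances. Applying the identity for $t=M,\dots,1$ yields, for every $F$,

$$
\mathbb E[W\,F(x_1,\dots,x_M)]=\mathbb E_{x_1,\dots,x_M\sim\mathcal D_p}\Big[F(x_1,\dots,x_M)\prod_tw_t(x_t)\Big], \tag{6}
$$

where the instances on the right are independent.

*Null source.* Here $w_t\equiv1$. Taking $F=1$ gives $\mathbb E_0W=1$. Taking $F=C_g$, averaging over the seed and $g$, and using (4) gives the bound on $\mathbb E_0[WC]$. Given the past, the weights are independent, with mean $1$ and second moment at most $q$. Thus $\mathbb E_0[W_t^2\mid\text{past}]\le1+q/J$, and iteration bounds $\mathbb E_0W^2$.

*Exclusion source.* If $x\in V$ and its prediction is $(g,\sigma)$, then

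$$
w_t(x)=\frac q{q-1}\,\mathbf 1\{c(\sigma)\ne c(\varphi_\theta(x))\}.
$$

Otherwise $w_t(x)=1$. With $F=(1-1/q)^{C_g}$, the integrand on the right of (6) is the indicator that every informative prediction naming $g$ on the silent record has the wrong tag. On that event, the real run against $h_{g,\theta}$ is silent. Average over the seed, $g$ and $\theta$. ∎

**Proof of Theorem 4.**

*Control the null source.* By Lemma 11 and the choice of $J$,

$$
\operatorname{Var}_0W\le e^{qM/J}-1\le2qM/J\le(\xi/M)^3.
$$

Let $E$ be the event $W\ge1-\xi$. Chebyshev's inequality gives $\Pr_0[E^c]\le\xi/M$. Since $0\le C\le M$,

$$
\mathbb E_0C\le\mathbb E_0[WC]+M\,\mathbb E_0|W-1|\le pM/G+\xi.
$$

*Transfer to the exclusion source.* The two advantage bounds give $\Pr_1[E^c]\le2\xi/M$ and $\mathbb E_1C\le pM/G+2\xi$. Therefore

$$
\mathbb E_1[C\mid E]=\mathbb E_1[C\mathbf 1_E]+\mathbb E_1[C\mid E]\,{\Pr}_1[E^c]\le pM/G+4\xi.
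$$

*Return to the real run.* Lemma 11 and Jensen's inequality, conditional on $E$, give

$$
\Pr[\text{silent}]\ge(1-\xi)(1-2\xi)(1-1/q)^{pM/G+4\xi}.
$$

The theorem follows because $(1-1/q)^{4\xi}\ge2^{-4\xi}\ge1-4\xi$. ∎

### D.2 From LWE to the Sample Budget

We first record the consequence of Theorem 4 for a PAC learner with budget $m$. Extend it by Lemma 1, so that $p=(1+\gamma)\varepsilon$ and $M=m+\lceil L/(\gamma\varepsilon)\rceil$. Take $\xi=1/14$. If both tests have advantage at most $1/(14M)$, then

$$
2\delta\ge\tfrac12(1-1/q)^{pM/G}\ge\tfrac12\exp\Big(-\frac{pM}{G(q-1)}\Big).
$$

Rearranging gives

$$
m\ge\frac{G(q-1)(L-\ln4)}{(1+\gamma)\varepsilon}-\frac L{\gamma\varepsilon}-1. \tag{7}
$$

The tests read $MJ=O(qM^5)$ pairs, evaluate the strategy once per pair, and do rational arithmetic. They have polynomial size when the learner is efficient and $1/\gamma$ is a polynomially bounded integer. Implementing their random draws with fair bits changes their acceptance probabilities negligibly.

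**Proof of Theorem 5.**

*Produce exclusion samples.* Map each LWE challenge $(x,b)$ to $(x',z)=(sx,\,s(b-u))$, using a fresh uniform $s\in\mathbb F_q\setminus\{0\}$. A uniform challenge with $x\ne0$ becomes a null sample. If $b=\langle\theta,x\rangle+e$, then

$$
z=\langle\theta,x'\rangle+s(e-u).
$$

Condition on $x\ne0$ and $e\ne u$. The offset $s(e-u)$ is then uniform on the nonzero residues. Given $(s,e)$, the vector $x'$ is uniform on $V$. So $(x',z)$ is an exclusion sample for $\theta$.

The conditioning fails with probability at most $q^{-n}+\chi(u)$ per sample. Under $\mathrm{LWE}_q$, every polynomial-size test therefore has negligible advantage between our two sources.

*Lower bounds.* Take $\gamma=1/\lceil\sqrt q\rceil$. For an efficient learner $M$ is polynomial, so (7) holds for all large $n$. When $L\to\infty$, its right side is $(1-o(1))RL/\varepsilon$, because $q\to\infty$. Only the distribution $\mathcal D_p$ was used. For part 1, apply Theorem 3 at those $n$ with $L\le\Lambda$, and combine (5) with (7) at the others.

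*Upper bounds.* Apply Proposition 2 with $\kappa=1/2$ for part 1. For part 2 take $\kappa=1-n/L$, and note that $(R+qn)\ln(L/n)\le2Rn\ln(L/n)=o(RL)$. ∎

**Proof of Corollary 6.** For $L\le\Lambda$, the rates (2) and (3) have the same order. For $L>\Lambda$, their ratio has order $RL/(R\Lambda+L)$, which is $\Theta(\min\{R,L/\Lambda\})$. For the last assertion, take $L=nP(n)$ in part 2 of Theorem 5. ∎

## Appendix E. Proofs under Weaker Assumptions

### E.1 A Pseudorandom Tag with a Recoverable Key

**Proof of Theorem 7.**

*Construct the class.* Let $q=2^{\lfloor\log_2n\rfloor}$, $N=n^{22d+14}$ and $V=[N]$. One-way functions yield pseudorandom functions $F_\theta:V\to\mathbb Z_q$ with keys $\theta\in\mathbb F_2^n$ (Goldreich et al., 1986; Håstad et al., 1999). These are efficiently computable, and polynomial-size oracle circuits distinguish them from a uniformly random function with negligible advantage.

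Put $r=\lceil2\log_2N\rceil+1$ and draw uniform vectors $v_x\in\mathbb F_2^n$ for $x\in V$. We use the usual union bound for random linear codes. The probability that some $r$-dimensional subspace is orthogonal to the vectors at some $2n$ distinct indices is at most $2^{nr}N^{2n}2^{-2nr}<1$. Fix vectors for which this does not occur. The values of $\langle\theta,v_x\rangle$ at any $2n$ indices then leave at most $2^{r-1}\le2N^2$ keys.

Take the multiplexer with $G=1$ and $\varphi_\theta(x)=(F_\theta(x),\langle\theta,v_x\rangle)$. Its tag is the first component.

*Learn without a time limit.* Halving over the $2q$ symbols makes at most $2qn$ mistakes. Lemma 9 gives the budget $O((qn+L)/\varepsilon)=O(L/\varepsilon)$.

*Learn efficiently.* Guess uniformly among the $2q$ symbols. If positives occur at $2n$ distinct points of $V$, enumerate the at most $2N^2$ solutions of their linear equations, and output a hypothesis consistent with every positive. Otherwise output the table of observed positives, with $\bot$ elsewhere.

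For a fixed target there are at most $2^n+(N+1)^{2n}$ possible outputs, all correct at the anchor. One with error above $\varepsilon$ agrees with all positives with probability at most $e^{-\varepsilon m/(2q)}$. A union bound gives the budget $O(q(n\ln N+L)/\varepsilon)$, which is $O(nL/\varepsilon)$ for large $n$.

*Bound every efficient learner.* Consider a polynomial-size test reading $T$ pairs. Replace $F_\theta$ by a random function. Whenever the $T$ instances are distinct, their $z$-values are then independent and uniform. The test therefore has advantage at most $T^2/N+n^{-\omega(1)}$.

We may assume $m\le nL/\varepsilon$. With $\gamma=1$, we have $M=O(n^{2d+1})$ and $T=O(qM^5)$. Thus $MT^2=O(n^{22d+13})=o(N)$, and both tests have advantage $o(1/M)$. Inequality (7) gives $m=\Omega(nL/\varepsilon)$. ∎

### E.2 A Group Determined by Satisfiability

**Proof of Theorem 8.**

*Construct the class.* Put $k=\lfloor\log_2n\rfloor$ and $G=2^k$, and identify $[G]$ with $\{0,1\}^k$. For a tuple $\psi=(\psi_1,\dots,\psi_k)$ of $n$-bit strings, let $g(\psi)$ record which of them encode satisfiable formulas. The instances are $a$ and all pairs $(\psi,x)$ with $x\in\mathbb F_2^n\setminus\{0\}$. The hypothesis $h_{\psi,\theta}$ labels $(\psi,x)$ by $(g(\psi),\langle\theta,x\rangle)$. It gives $\bot$ to the anchor and to instances with any other tuple.

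*Upper bounds.* Predict $\bot$ until a mistake reveals $\psi$. Then compute $g(\psi)$ and run linearization in that group. This makes at most $n+2$ mistakes, so Lemma 9 gives $O((n+L)/\varepsilon)$ rounds. The bound is tight by (1), since $A\ge n$. If $\mathrm{NP}\subseteq\mathrm{P/poly}$, this learner is efficient.

Without that assumption, predict $\bot$ for $\lceil\ln(2/\delta)/\varepsilon\rceil$ rounds. If there is no mistake, output the constant $\bot$. The probability of doing so when its error exceeds $\varepsilon$ is at most $\delta/2$. Otherwise $\psi$ is known. Run blind guessing for $\mathcal H_{2,n,G}$ on fresh rounds with failure probability $\delta/2$, treating other tuples as anchors. The total budget is $O(nL/\varepsilon)$.

*Exclude one satisfiability pattern.* Suppose that an efficient learner uses $o(n^2)$ rounds at $\varepsilon=1/16$ and $\delta=2^{-n}$. Extend it by Lemma 1 with $\gamma=1$, so that $M=o(n^2)$. Restricted to the anchor and the instances with a fixed tuple $\psi$, it is a strategy for $\mathcal H_{2,n,G}$. It is silent with probability at most $2\delta$ against every target in group $g(\psi)$.

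Put $\ell=(n\ln2)/2$. For large $n$, we have $pM\le2G\ell/12$ and $e^{-\ell}/2>2\delta$. Lemma 10 therefore forces $\mathbb E\,C_{g(\psi)}>\ell/6$. On the other hand, (4) gives $\min_g\mathbb E\,C_g=o(n)$.

The silent record can be sampled without knowing $g(\psi)$. By Hoeffding's inequality, polynomially many runs estimate every $\mathbb E\,C_g$ within $1$, with failure probability below $2^{-nk}$. Fix random choices that work for all $\psi$, and output a group with the least estimate. This gives a polynomial-size circuit $b$ with $b(\psi)\ne g(\psi)$ for every $\psi$.

*Decide satisfiability.* The remaining step is the membership-comparability argument of Amir et al. (2003) and Ogihara (1995), which we include for completeness. Draw the $\psi_i$ independently from any distribution. Let $a_j$ be the probability that $b(\psi)$ and $g(\psi)$ agree in their first $j$ bits. The sequence $2^ja_j$ starts at $1$ and ends at $0$. Hence some $j$ satisfies $a_{j-1}/2-a_j\ge1/(kG)$.

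To predict the satisfiability of $\psi_j$, output $1-b_j(\psi)$ if the first $j-1$ bits agree, and a fair bit otherwise. The success probability is $\frac12+a_{j-1}/2-a_j$. Fix the fair bit and the other strings so as to preserve this probability, and hardwire their answers.

Thus every distribution on $n$-bit strings admits a polynomial-size circuit with success probability at least $\frac12+1/(kG)$. By the minimax theorem, one distribution over such circuits has this success probability on every string. The majority of $O(nk^2G^2)$ independent draws is correct on all $2^n$ strings with positive probability. Hence $\mathrm{NP}\subseteq\mathrm{P/poly}$. ∎
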